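\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Analysis of Monniaux's Quantifier Elimination Algorithm for Linear Real Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the correctness and the complexity bound of Monniaux's quantifier elimination algorithm for linear real arithmetic. One finite set of points, obtained by solving linear equations, both answers all satisfiability queries and bounds the number of iterations. With these points as the solver and Fourier--Motzkin projection, eliminating $q$ quantifiers from a formula with $n$ atoms takes time $2^{O(2^q n\log n)}$, up to a factor polynomial in the input length. This implies the original bound $2^{n^{2^q}}$ and is one exponential smaller in $q$. The proof needs nothing beyond Gaussian elimination.
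\end{abstract}

\section{Introduction}

Linear real arithmetic is the first-order theory of linear inequalities between real unknowns. It admits \emph{quantifier elimination}: every formula is equivalent to one without quantifiers. For example, $\exists x\,(y\le x\wedge 2x<z)$ is equivalent to $2y<z$.

Monniaux's algorithm \textsc{ExistElim}~\cite{M08} eliminates the quantifiers of $\exists\vec v\,F$ by repeatedly finding a model of $F$, enlarging it to a polyhedron, projecting that polyhedron, and excluding the projection from the search. His paper has no numbered theorem. Its main result has two parts.
\begin{enumerate}
\item If $F$ has $n$ atoms, the algorithm stops within $2^n$ iterations and returns a disjunctive normal form (DNF) of $\exists\vec v\,F$ \cite[\S3.2]{M08}.
\item With Fourier--Motzkin projection, $q$ quantifiers, alternating or not, are eliminated in time $2^{n^{2^q}}$, which is triply exponential in the input length \cite[\S5.1]{M08}. Factors polynomial in that length are left implicit.
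\end{enumerate}

We prove these as Theorems~\ref{thm:correct} and~\ref{thm:time}. The first follows from one chain of implications. The main simplification concerns the second. The original analysis goes quantifier by quantifier, counts the Boolean branches of a solver, and applies polynomial-time linear programming to each branch. We instead fix one finite set of points for the whole run. A query is answered by trying these points, and each iteration of a loop rules out at least one of them. Linear programming disappears from the argument, and the bound becomes doubly exponential with no further work.

On the way to its bound, \cite{M08} also estimates the cost of a single quantifier as $2^{O(n)}$. That estimate does not count the atoms created during the loop, and we do not claim it. For one quantifier we prove $2^{O(n\log n)}$, where statement~2 allows $2^{n^2}$; see \S\ref{sec:complexity}.

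\section{The Algorithm}

We fix notation and then give the two subroutines on which the algorithm depends.

\subsection{Generalities}

A \emph{form} is an affine function $f$ with integer coefficients, written in binary, and $f_x$ is its coefficient of the variable $x$. An \emph{atom} is an inequality $f\ge0$. A \emph{literal} is an atom or its negation $f<0$. A formula is \emph{over} a set $A$ of forms if the forms of all its atoms belong to $A$. Variables range over $\mathbb R$; the proofs also apply to $\mathbb Q$.

We write $|F|$ for the length of $F$, $F\Rrightarrow G$ if every model of $F$ is a model of $G$, and $F\equiv G$ if they have the same models. Repeated literals in a conjunction are always deleted.

\subsection{Building blocks}\label{sec:blocks}

The first subroutine, \textsc{Smt}, returns a model of a quantifier-free formula or reports that there is none. Say that two points \emph{agree on $A$} if they satisfy the same atoms over $A$. A \emph{test set} for $A$ is a finite set $T$ of rational points such that every point agrees on $A$ with a point of $T$. Given a test set, we can implement \textsc{Smt} for formulas over $A$ by evaluating them at each point of $T$.

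\begin{lemma}\label{lem:test}
Let $A$ be a set of at most $m$ forms whose linear parts span a space of dimension at most $r$, and let $K=(2m+3)^{r+1}$. A test set for $A$ with at most $K$ points can be computed in time polynomial in $K$ and the length of $A$.
\end{lemma}

\begin{proof}
Multiply the constant term of each form by a new variable $t$, and adjoin the form $-t$. This gives at most $m+1$ linear forms $g$ in $(t,\vec x)$, spanning a space of dimension at most $r+1$. There are at most $K$ systems of at most $r+1$ equations of the shape $g=0$ or $g=-1$. For each solvable system compute one rational solution $(t,\vec x)$, and put $\vec x/t$ in $T$ if $t>0$.

Let $a$ be any point. For large $t$, the point $(t,ta)$ satisfies, for each $g$, one of the inequalities $g\ge0$ and $g\le-1$. Let $P$ be the nonempty set defined by these inequalities. Every $(t,\vec x)\in P$ has $t\ge1$, and $\vec x/t$ agrees with $a$ on $A$. So it suffices to find one of the computed solutions in $P$.

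Choose $b\in P$ at which as many of the inequalities as possible are equalities. These equalities follow from at most $r+1$ of them, so some computed solution $c$ satisfies them all. They then hold on the whole segment from $b$ to $c$. If $c$ were outside $P$, the last point of $P$ on this segment would satisfy one more equality than $b$. Hence $c\in P$.

As for the time, solve each system by Gauss--Jordan elimination with cross-multiplication. There are at most $r+1$ pivots, and each turns $s$-bit entries into entries of at most $2s+1$ bits. Lengths therefore grow only by a factor $O(2^{r+1})$, which is $O(K)$.
\end{proof}

The second subroutine, $\textsc{Project}(C,\vec v)$, takes a satisfiable conjunction $C$ of literals. It returns a conjunction equivalent to $\exists\vec v\,C$ in which $\vec v$ does not occur. The \emph{Fourier--Motzkin} implementation treats the variables one at a time, in a fixed order. A literal with $f_x\ne0$ bounds $x$ from below or from above by $x-f/f_x$, an expression free of $x$. A suitable $x$ exists exactly when every lower bound is at most every upper bound, strictly so if either bound is strict. These comparisons replace the literals containing $x$. Redundant conjuncts may then be deleted, at the cost of one \textsc{Smt} call per conjunct.

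A lower and an upper bound come from distinct forms $f$ and $g$, because $C$ is satisfiable. Their difference is $\pm(g_xf-f_xg)/(f_xg_x)$. Thus if $C$ is over $A$, the result is over
\begin{equation}\label{eq:fm}
A^x=A\cup\{\,g_xf-f_xg : f,g\in A,\ f\ne g\,\}.
\end{equation}
Exchanging $f$ and $g$ negates the new form, so this covers both strict and weak comparisons. We have $|A^x|\le|A|^2$, and $s$-bit coefficients become coefficients of at most $2s+1$ bits.

\section{Quantifier Elimination Algorithm}

Throughout this section $F$ is quantifier-free. The algorithm is that of \cite[\S3]{M08}.

\subsection{Generalized Models}

Given a model $a$ of $F$, \textsc{Generalize1} takes each atom of $F$ or its negation, whichever holds at $a$, and returns their conjunction $M_1$. This fixes the truth value of $F$, so $M_1\Rrightarrow F$.

\textsc{Generalize2} then goes through the conjuncts of $M_1$. It drops a conjunct whenever an \textsc{Smt} call shows that the remaining ones are still inconsistent with $\neg F$. Its result $M_2$ therefore satisfies $M_1\Rrightarrow M_2\Rrightarrow F$.

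\subsection{Main Algorithm}

The procedure $\textsc{ExistElim}(F,\vec v)$ is as follows. Monniaux keeps the formula $F\wedge\neg O$ in a separate variable $H$.
\begin{quote}
\begin{tabbing}
\qquad\=\kill
$O\gets\mathsf{false}$\\
\textbf{while} \textsc{Smt} finds a model $a$ of $F\wedge\neg O$ \textbf{do}\\
\> $M_1\gets\textsc{Generalize1}(F,a)$\\
\> $M_2\gets\textsc{Generalize2}(\neg F,M_1)$\\
\> $\pi\gets\textsc{Project}(M_2,\vec v)$\\
\> $O\gets O\vee\pi$\\
\textbf{return} $O$
\end{tabbing}
\end{quote}

\begin{theorem}\label{thm:correct}
Let $F$ have $n$ atoms, and let \textsc{Smt} and \textsc{Project} be any correct implementations. No two models chosen by the loop agree on the atoms of $F$. In particular, there are at most $2^n$ iterations. The output is a DNF equivalent to $\exists\vec v\,F$.
\end{theorem}

\begin{proof}
Since $M_1\Rrightarrow M_2\Rrightarrow F$ and $\pi\equiv\exists\vec v\,M_2$, every iteration has
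\begin{equation}\label{eq:chain}
M_1\ \Rrightarrow\ \pi\ \Rrightarrow\ \exists\vec v\,F .
\end{equation}
Later models falsify $\pi$. By the first implication they falsify $M_1$, so they disagree with $a$. By the second implication, $O\Rrightarrow\exists\vec v\,F$. On exit $F\Rrightarrow O$, and $\vec v$ does not occur in $O$, so $\exists\vec v\,F\Rrightarrow O$.
\end{proof}

An arbitrary formula is processed from its innermost quantifiers outwards, singly or in blocks, with $\forall$ read as $\neg\exists\neg$.

\section{Possible Changes and Extensions}

The proof of Theorem~\ref{thm:correct} also covers the three variants in \cite[\S4]{M08}.

\subsection{ALL-SAT then project (Mod1)}

This variant excludes $M_2$ from the search in place of $\pi$. Later models still falsify $M_1$. On exit, $F$ implies the disjunction of the conjunctions $M_2$, and hence implies $O$.

\subsection{Removals from Negated Set (Mod2)}

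Here \textsc{Generalize2} preserves only $M_2\Rrightarrow F\vee O$. The second implication in~\eqref{eq:chain} becomes $\pi\Rrightarrow(\exists\vec v\,F)\vee O$, which still gives $O\Rrightarrow\exists\vec v\,F$ by induction.

\subsection{Extra Modulo Theory}

Here a quantifier-free assumption $\theta$, not involving $\vec v$, is added to the queries of the loop and of \textsc{Generalize2}. Termination is unchanged. We have $M_2\wedge\theta\Rrightarrow F$ at each iteration and $F\wedge\theta\Rrightarrow O$ on exit. Quantifying $\vec v$ in both gives $O\wedge\theta\equiv(\exists\vec v\,F)\wedge\theta$.

\section{Comparison with Other Analyses}

We prove the time bound and then compare the argument with earlier ones.

\subsection{Complexity bounds}\label{sec:complexity}

\begin{theorem}\label{thm:time}
Let $\Phi$ be a formula with at most $n\ge2$ atoms and with $q\ge1$ quantifiers, nested in any way. With \textsc{Smt} and \textsc{Project} implemented as in \S\ref{sec:blocks}, the algorithm eliminates all quantifiers of $\Phi$ in
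\[
|\Phi|^{O(1)}\,2^{O(2^q n\log n)}
\]
bit operations. In particular, the time is at most $|\Phi|^{O(1)}\,2^{n^{2^q}}$, and at most $2^{2^{O(|\Phi|)}}$. All implied constants are absolute.
\end{theorem}

\begin{proof}
Let $x_1,\dots,x_q$ be the quantified variables in order of elimination. Let $A_0$ be the set of forms of $\Phi$, and put $A_k=(A_{k-1})^{x_k}$ as in~\eqref{eq:fm}. By induction on $k$, each conjunction from which $x_k$ is eliminated is over $A_{k-1}$, and the result is over $A_k$. So every formula of the run is over $A_q$.

The set $A_q$ has at most $m=n^{2^q}$ forms, with coefficients of $O(2^q|\Phi|)$ bits. All are linear combinations of the input forms. Lemma~\ref{lem:test} with $r=n$ therefore gives one test set $T$ for the whole run, with at most $K=(2m+3)^{n+1}$ points.

By Theorem~\ref{thm:correct}, the models chosen in one loop agree with distinct points of $T$. Hence the run has at most $qK$ iterations in all. Each contributes at most $m$ literals to an output, and makes a number of \textsc{Smt} calls and operations on forms that is polynomial in $m$ and $q$. Since $2^q\le m\le K$, every formula has length polynomial in $K|\Phi|$. An \textsc{Smt} call evaluates such a formula at no more than $K$ points. The total time is thus polynomial in $K|\Phi|$.

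Finally, $\log K=O(n\log m)=O(2^qn\log n)$, which is the first bound. The second follows because $n\le\sqrt m$, so that $\log K=o(m)$. The third follows because $q\le|\Phi|$ and we may take $n\le|\Phi|$.
\end{proof}

\paragraph{Other solvers.}
The bounds on the number and length of the queries hold for any correct solver. Consider, for instance, a solver that branches on atoms and discards infeasible branches by polynomial-time linear programming. It keeps at most $K$ branches at each depth, because they are disjoint and each contains a point of $T$. Theorem~\ref{thm:time} therefore holds for that solver too.

\paragraph{One quantifier.}
The intermediate estimate $2^{O(n)}$ in \cite[\S5.1]{M08} counts branches on the $n$ atoms of $F$. The loop query $F\wedge\neg O$ also contains the atoms created by projection, and there may be quadratically many of them. Theorem~\ref{thm:time} accounts for these atoms.

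We do recover the estimate for the rest of the work, if \textsc{Project} omits the optional redundancy tests. For the $n$ forms of $F$, the proof of Lemma~\ref{lem:test} needs only $3^{n+1}$ systems, since each $g$ is set to $0$, set to $-1$, or omitted. Everything except the loop queries then costs $2^{O(n)}|F|^{O(1)}$. For Mod1, whose loop queries use only the atoms of $F$, this bounds the whole cost.

\subsection{Earlier proofs}

The correctness proof in~\cite{M08} uses three loop invariants and a decreasing count of equivalence classes. Our proof of Theorem~\ref{thm:correct} is a shortening of that argument and rests on the same idea. Komuravelli, Gurfinkel and Chaki~\cite{KGC} isolate similar properties in their definition of model-based projection.

The observation that one elimination at most squares the number of atoms, and roughly doubles the length of their coefficients, is also in~\cite{M08}. We have replaced the remainder of that complexity analysis. It relies on linear programming being solvable in polynomial time, which is Khachiyan's theorem~\cite{Kha} and is much deeper than anything else in the proof. Lemma~\ref{lem:test} takes the place of that theorem and of the branch count. It also treats original and projected atoms alike, so the loop query needs no separate analysis.

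The doubly exponential order of growth is not new. Ferrante and Rackoff~\cite{FR} and Loos and Weispfenning~\cite{LW} attain it with substitution algorithms, which do not return a DNF. Monniaux~\cite{M10} later obtained it for a lazy version of his method. As we recall that proof, whose text we have not rechecked, it counts the cells of a hyperplane arrangement and applies to \textsc{ExistElim} as well. Here no separate cell count is needed, since the list of points that answers the queries also bounds the iterations.

The ingredients of Lemma~\ref{lem:test} are classical. Removing strict inequalities by homogenization is standard. The segment argument is the usual proof of Hoffman and Kruskal's description of the minimal faces of a polyhedron \cite{HK}, \cite[Theorem~8.4]{Sch}. Finite sets of test values appear in \cite{FR} and in Sontag's work~\cite{Son}, and Haase et al.~\cite{HKMMZ} use minimal faces for quantifier elimination in Presburger arithmetic. Our contribution is to base the entire cost analysis of \textsc{ExistElim} on one such set.

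\section{Conclusion and Future Work}

The correctness of \textsc{ExistElim} follows from the implications~\eqref{eq:chain}. With the subroutines of \S\ref{sec:blocks}, its running time is polynomial in the input length and in the number of linear systems tried in Lemma~\ref{lem:test}. Those subroutines serve the worst-case analysis; we do not propose them as replacements for the solvers used in Monniaux's experiments. We leave open whether the loop queries for a single quantifier can be answered in total time $2^{O(n)}|F|^{O(1)}$.

\end{document}
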